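\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newenvironment{pf}{\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\title{The simulation cost of Snell envelopes\\ with multiplicative optimality criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many transitions of a Markov chain must be simulated to compute a Snell envelope with multiplicative criteria when transition densities are not available. Costs are worst case over measurable models, and all adaptive algorithms are allowed. For payoffs and criteria in $[0,1]$ and a fixed number $n$ of time steps, the cost of a root mean square error $\eps$ is of exact order $\eps^{-2}\log^{n-1}(1/\eps)$. If the criteria are at most $g\in(0,1)$ and the horizon is unrestricted, the exponent of $1/\eps$ lies between $2+cg^2$ and $2+Cg^2/(1-g)$, with universal constants $c,C>0$. The Monte Carlo rate is therefore out of reach for every discount factor. Both statements follow from one two-sided estimate, which also covers rare event criteria when a suitable importance function is known. The upper bound is attained by a branching particle scheme driven by sequential tests. In the two cases above, the lower bound already holds for chains on the unit interval whose unknown transition densities lie between $3/4$ and $5/4$.

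\medskip\noindent{\bf Keywords:} Snell envelope, American option, particle model, nested simulation, rare events, minimax lower bound.
\end{abstract}

\section{Introduction}

An optimal stopping problem with multiplicative criteria consists in maximizing
$$
\EE\Big(f_\tau(X_\tau)\prod_{k<\tau}G_k(X_k)\Big)
$$
over stopping times $\tau\le n$. Here $(X_k)$ is a Markov chain started at $x_0$, with transitions $M_k$ from $E_{k-1}$ into $E_k$, and the payoffs $f_k$ and criteria $G_k$ are nonnegative. The criteria model discounting, killing or knock-out barriers. The optimal value is $v_0(x_0)$, where the Snell envelope $(v_k)$ solves
\begin{equation}\label{snell}
v_n=f_n,\qquad v_k=f_k\vee\big[G_k\,M_{k+1}(v_{k+1})\big].
\end{equation}

Del Moral, Hu and Oudjane \cite{DHO} solve (\ref{snell}) on the particles of a selection-mutation system, building on the stochastic mesh of Broadie and Glasserman \cite{BG04} and on \cite{DHOR}. When ratios of transition densities are bounded, their error decays as the inverse square root of the number of simulated transitions. Counted in simulations, optimal stopping then has the same rate as integration. Their scheme has to evaluate the densities, however, and many models can only be simulated. The question of this article is what the best rate becomes in that case.

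Several upper bounds are known, starting with the random tree method \cite{BG97}. For a fixed horizon, multilevel estimators reach the cost $O(\eps^{-2})$ under a margin condition, which says that the chain is rarely close to the exercise boundary. See Giles and Goda \cite{GG} for one level of nesting, and Zhou, Wang, Blanchet and Glynn \cite{MUSE} for any fixed $n$. Without such a condition, the standard multilevel theorem \cite{Giles} gives $O(\eps^{-2}\log^2(1/\eps))$ for $n=2$, and Syed and Wang \cite{SW} obtain $O(\eps^{-2-\delta})$ for any fixed $n$ and $\delta>0$. For long horizons, the cost of Chen and Goldberg's method \cite{CG} is polynomial in $n$ at fixed accuracy. That of Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} is polynomial in $1/\eps$ under sufficiently strong discounting. Lower bounds are known for controlled chains \cite{KMN,Bell}, but they use the many branches created by the actions, which a stopping problem does not have. To our knowledge, the published results do not decide whether optimal stopping has a worse rate than integration.

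We show that it does, and we find the rate. Let $\Na$ be the least mean number of simulated transitions that guarantees the accuracy $\eps$ over the class of models defined in Section~\ref{sec:cost}. This class has two parameters $g,p\in(0,1]$, which play the roles of a discount factor and of a one step survival probability. Our main result is that, for $\eps\le1/64$,
\begin{equation}\label{main}
\frac{c}{p\,\eps^2}\;\Ea_n\big(c\,g^2L\big)\;\le\;\Na\;\le\;\frac{C}{p\,\eps^2}\;\Ea_n\big(CKg^2L\big),
\end{equation}
where $c,C>0$ are universal and
\begin{equation}\label{nota}
\Ea_n(t)=\sum_{k=0}^{n-1}\frac{t^k}{k!},\qquad L=\log\frac1\eps,\qquad K=1+\min\Big(\frac nL,\frac1{1-g}\Big).
\end{equation}
The factor $K$ is bounded when $n=O(L)$, and also when $g$ stays away from $1$. For fixed $n$ and $g$, both sides of (\ref{main}) are of order $p^{-1}\eps^{-2}L^{n-1}$, so \emph{each intermediate exercise date costs exactly one logarithm}. For $n=2$ this is the complexity of the nested expectation $\EE(\EE(Y|X)^+)$ with $Y$ bounded. Once $n\ge L$, the logarithms accumulate into a power of $1/\eps$. In particular, no algorithm has a cost that is polynomial in $n$ and within logarithmic factors of $\eps^{-2}$.

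Section~\ref{sec:cost} defines the cost and normalizes the recursion. Section~\ref{sec:scheme} describes a branching particle scheme in which each particle searches, scale by scale, for its distance to the exercise boundary. The scheme combines known devices: selection by the criteria as in \cite{DHO}, random truncation of levels \cite{McL,RG}, inner sample sizes adapted to the distance from a threshold \cite{BDM,GH}, and recursive calls at lower precision as in \cite{BJKK}. Section~\ref{sec:upper} proves the upper bound. The new point there is that a search over all scales can be made with a bounded second moment. Section~\ref{sec:lower} proves the lower bound. Rare states at many different distances from the boundary are hidden among states that lie on it, and a maximal inequality shows that a given budget can serve essentially one distance at a time. The reduction from many subtrees to one is in the spirit of Lee and Valiant's work on mixtures of coins \cite{LV}. The search for a rare coin of unknown bias is studied in \cite{JHR}.

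We close this introduction with some notation. We write $M(f)(x)=\int M(x,dy)f(y)$ for a kernel $M$, and $\nu(f)=\int f\,d\nu$ for a measure $\nu$. We set $a^+=a\vee0$, $0^0=1$ and $1/0=\infty$. All functions are measurable. The letters $c$ and $C$ denote positive universal constants, whose values may change from one statement to the next.

\section{Snell envelope with multiplicative criteria and simulation cost}\label{sec:cost}

Fix $n\ge1$ and $g,p\in(0,1]$. We consider models equipped with importance functions $w_k:E_k\to[0,\infty)$ such that $w_0(x_0)>0$, $f_k\le w_k$ for $k\le n$, and for $k<n$
\begin{equation}\label{H}
G_k\,M_{k+1}(w_{k+1})\le g\,w_k,\qquad G_k^2\,M_{k+1}(w_{k+1}^2)\le \frac{g^2}{p}\,w_k^2 .
\end{equation}
We call such models \emph{admissible}. The state spaces are arbitrary. There are two basic examples.

\begin{itemize}
\item \emph{Bounded payoffs.} If $f_k\le1$ and $G_k\le g$, take $w_k=1$ and $p=1$. The classical stopping problem is the case $G_k=g=1$.
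\item \emph{Rare survival.} Let $G_k=1_{A_k}$ and $x_0\in A_0$. Assume that $M_{k+1}(x,A_{k+1})\le p$ on $A_k$ and that $f_k\le p^{n-k}1_{A_k}$. Take $g=1$ and $w_k=p^{n-k}1_{A_k}$. Errors will then be measured on the scale $w_0(x_0)=p^n$, while the cost in (\ref{main}) involves only $1/p$.
\end{itemize}

By backward induction $v_k\le w_k$. The continuation value at time $0$ is thus at most $g\,w_0(x_0)$, and we use this number as the unit of error.

A \emph{simulation algorithm} knows $n,g,p,x_0$, the state spaces and the functions $f_k,G_k,w_k$. It may use its own randomness. It has access to the kernels only through \emph{draws}. In a draw, it submits a time $k$ and any state $x\in E_k$, chosen in view of everything seen so far, and receives a fresh sample from $M_{k+1}(x,\cdot)$. We define $\Na(n,g,p,\eps)$ as the infimum of the numbers $\overline N$ for which some algorithm, on every admissible model, makes at most $\overline N$ draws in expectation and returns $\widehat v$ with
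\begin{equation}\label{acc}
\EE\big(|\widehat v-v_0(x_0)|^2\big)^{1/2}\le \eps\,g\,w_0(x_0).
\end{equation}

We now rewrite (\ref{snell}) in these units. Put $\varphi_k=f_k/w_k$ and $a_n=0$, and for $k<n$
$$
b_k(x,y)=\frac{G_k(x)\,w_{k+1}(y)}{g\,w_k(x)},\qquad
u_k=\frac{G_k\,M_{k+1}(v_{k+1})}{g\,w_k},\qquad
a_k=u_k-\min\Big(1,\frac{\varphi_k}{g}\Big).
$$
All these quantities are set to zero where $w_k$ vanishes.

\begin{lem}\label{lem:norm}
For $k<n$ we have $0\le u_k\le1$, $|a_k|\le1$ and
\begin{equation}\label{rec}
u_k(x)=\int M_{k+1}(x,dy)\,b_k(x,y)\,\big[\varphi_{k+1}(y)+g\,a_{k+1}(y)^+\big].
\end{equation}
Under $M_{k+1}(x,\cdot)$, the weight $b_k(x,\cdot)$ has mean at most $1$ and second moment at most $1/p$.
\end{lem}

\begin{pf}
The moment bounds restate (\ref{H}). Together with $v_{k+1}\le w_{k+1}$ they give $u_k\le1$, and hence $|a_k|\le1$. Since $u_k\le 1$, we have $a_k^+=(u_k-\varphi_k/g)^+$. Therefore
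$$v_k=w_k\,(\varphi_k\vee gu_k)=w_k\,(\varphi_k+g\,a_k^+).$$
The outer equality also holds for $k=n$. Inserting it at time $k+1$ into the definition of $u_k$ gives (\ref{rec}).
\end{pf}

\section{A branching particle approximation scheme}\label{sec:scheme}

Set $\sigma_j=2^{-j/2}$, $B=2^{10}$ and $N=\lceil B/p\rceil$. For $k<n$, a state $x$ with $w_k(x)>0$ and an integer precision $\ell\ge0$, we define an estimate $U_{k,\ell}(x)$ of $u_k(x)$ and an estimate $Z_{k,\ell}(x)$ of $a_k(x)^+$. The definition is by backward induction on $k$, starting from $Z_{n,\ell}=0$. Every call to an estimate produces a new independent copy.

\paragraph{Mutation and selection.}
Draw $\xi^1,\dots,\xi^N$ from $M_{k+1}(x,\cdot)$ and put $b^i=b_k(x,\xi^i)$. Given these particles, let $P^1,\dots,P^N$ be independent Poisson variables with means $Bg^2b^i/N$. Let $Z^{i,1},\dots,Z^{i,P^i}$ be copies of $Z_{k+1,\ell+8}(\xi^i)$, and set
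\begin{equation}\label{U}
U_{k,\ell}(x)=\frac1N\sum_{i=1}^N b^i\,\varphi_{k+1}(\xi^i)+\frac1{Bg}\sum_{i=1}^N\sum_{r=1}^{P^i}Z^{i,r}.
\end{equation}
On average at most $Bg^2$ offspring are followed further, whatever the value of $p$.

\paragraph{Exercise decision.}
Put $Y_j=U_{k,j}(x)-\min(1,\varphi_k(x)/g)$. A \emph{trial at level $j$} averages $2^j$ copies of $Y_j$. It is a success if the average is at least $5\sigma_j$, and a failure otherwise.

For $0\le j\le\ell$, the \emph{test at level $j$} performs successive trials at that level. It rejects as soon as the failures outnumber the successes. It accepts if it has completed $2(\ell-j+1)$ trials without rejecting. Let $\kappa$ be the first level in $\{0,\dots,\ell\}$ whose test accepts, with $\kappa=\infty$ if there is none.

Let $\Gamma$ be an independent integer with $\PP(\Gamma\ge j)=2^{-j}$ for $j\ge 0$. We set
\begin{equation}\label{Z}
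Z_{k,\ell}(x)=\begin{cases}\text{the sum of $2^\kappa$ new copies of }Y_\ell&\text{if }\kappa\le\Gamma,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
To compute (\ref{Z}), one draws $\Gamma$ first and runs the tests in increasing order, up to level $\min(\kappa,\Gamma,\ell)$ only.

The tests at coarse levels use cheap estimates, but they need a long run of trials to accept. Such long runs are rare at the levels where $a_k(x)$ cannot be told from zero. The most precise estimate $Y_\ell$ is used in the last test and in one final batch.

\section{Convergence and cost analysis}\label{sec:upper}

The cost of an estimate is the mean number of draws it uses. The decision to generate a copy never depends on that copy, so costs add up according to Wald's identity. We first analyze the exercise decision alone.

\begin{lem}\label{lem:gate}
Let $|a|\le1$. Assume that for every $j\ge0$
\begin{equation}\label{ladder}
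|\EE(Y_j)-a|\le\sigma_j,\qquad \Var(Y_j)\le1,
\end{equation}
and that $Y_j$ costs at most $T_j$, where $(T_j)$ is nondecreasing. Then the variable $Z$ defined by (\ref{Z}) satisfies
$$
|\EE(Z)-a^+|\le14\,\sigma_\ell,\qquad \EE(Z^2)\le22^2,
$$
and it costs at most $19\sum_{j\le\ell}T_j$.
\end{lem}

\begin{pf}
Conditioning on $\kappa$ gives $\EE(Z)=\EE(Y_\ell)\,\PP(\kappa<\infty)$. Hence
\begin{equation}\label{bias}
|\EE(Z)-a^+|\le\sigma_\ell+|a\,\PP(\kappa<\infty)-a^+| .
\end{equation}
In the same way, using $\EE(Y_\ell)^2\le2a^2+2\cdot2^{-\ell}$, we get
\begin{equation}\label{second}
\EE(Z^2)\le1+\EE(Y_\ell)^2\,\EE(2^\kappa1_{\kappa<\infty})\le3+2a^2\,\EE(2^\kappa1_{\kappa<\infty}).
\end{equation}
Let $d_j$ be the mean number of trials in the test at level $j$. This test is run with probability $2^{-j}\PP(\kappa\ge j)$, and each of its trials costs at most $2^jT_j$. The final batch has size $2^j$ with probability $2^{-j}\PP(\kappa=j)$. The cost of $Z$ is thus at most
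\begin{equation}\label{cost}
T_\ell+\sum_{j\le\ell}\PP(\kappa\ge j)\,d_j\,T_j .
\end{equation}
Write $\Sigma=\sum_{j\le\ell}T_j$. At every level, $d_jT_j\le2(\ell-j+1)T_j\le2\Sigma$.

Let $q_j$ be the success probability of a trial at level $j$, and let $\pi_j$ be the probability that the test accepts. The average formed in a trial estimates $a$ with mean square error at most $2\sigma_j^2$. Chebyshev's inequality and the classical formulae for simple random walk give the following two facts.
\begin{itemize}
\item[(i)] If $a\le\sigma_j$, then $q_j\le1/8$, so $d_j\le1/(1-2q_j)\le4/3$. Acceptance requires at least $\ell-j+1$ successes in $2(\ell-j+1)$ trials. Therefore $\pi_j\le(4q_j)^{\ell-j+1}\le4q_j\,2^{-(\ell-j)}$.
\item[(ii)] If $a\ge9\sigma_j$, then $q_j\ge7/8$, so $1-\pi_j\le(1-q_j)/q_j\le1/7$.
\end{itemize}

Suppose first that $a\le0$. Then (i) applies at all levels. Moreover $q_j\le2\sigma_j^2/(5\sigma_j+|a|)^2$, which gives $|a|q_j\le\sigma_j/10$ and $a^2q_j\le2\sigma_j^2$. It follows that
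$$
|a|\sum_{j\le\ell}\pi_j\le\frac25\,\sigma_\ell\sum_{i\ge0}2^{-i/2}\le2\sigma_\ell,\qquad
a^2\sum_{j\le\ell}2^j\pi_j\le8\sum_{i\ge0}2^{-i}=16 .
$$
Since $\PP(\kappa=j)\le\pi_j$, the bounds (\ref{bias}), (\ref{second}) and (\ref{cost}) are at most $3\sigma_\ell$, $35$ and $7\Sigma/3$ respectively.

Suppose now that $a>0$, and let $j_*$ be the least integer with $9\sigma_{j_*}\le a$. Then $j_*\ge1$ and $a<9\sqrt2\,\sigma_{j_*}<13\,\sigma_{j_*}$. By (ii),
$$
\PP(\kappa\ge j)\le7^{-(j-j_*)}\qquad\text{for }j_*\le j\le\ell+1 .
$$
If $j_*\le\ell$, this gives $a\,\PP(\kappa=\infty)\le13\sigma_\ell$. If $j_*>\ell$, the same inequality holds because $a<9\sigma_\ell$. So (\ref{bias}) is at most $14\sigma_\ell$. Next,
$$
a^2\,\EE(2^\kappa1_{\kappa<\infty})\le a^2\,2^{j_*}\sum_{i\ge0}(2/7)^i\le162\cdot\frac75,
$$
so (\ref{second}) is at most $457\le22^2$. Finally, (i) applies to the levels $j\le j_*-8$. Over the remaining levels, the probabilities $\PP(\kappa\ge j)$ add up to at most $7+7/6$. Thus (\ref{cost}) is at most $(1+4/3+49/3)\Sigma\le19\Sigma$.
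\end{pf}

We can now prove the first half of (\ref{main}).

\begin{thm}\label{thm:upper}
For all $n\ge1$, $g,p\in(0,1]$ and $0<\eps\le1/64$, with the notation (\ref{nota}),
$$
\Na(n,g,p,\eps)\le\frac{C}{p\,\eps^2}\;\Ea_n\big(CKg^2L\big).
$$
\end{thm}

\begin{pf}
Put $A=19B$. We show by backward induction on $k<n$ that, for all $\ell$ and all $x$ with $w_k(x)>0$,
\begin{equation}\label{ind}
|\EE(U_{k,\ell}(x))-u_k(x)|\le\sigma_\ell,\qquad\Var(U_{k,\ell}(x))\le1,
\end{equation}
and that $U_{k,\ell}(x)$ costs at most
$$
T_{k,\ell}=N\sum_{i=0}^{n-k-1}(Ag^2)^i\,\frac{(\ell+9i)^i}{i!}.
$$
If $k+1<n$, the induction hypothesis is (\ref{ladder}) for the inputs of $Z_{k+1,\ell+8}(y)$, so Lemma~\ref{lem:gate} applies to this variable. If $k+1=n$, the variable equals $a_n^+=0$ and costs nothing, and we put $T_{n,j}=0$.

Write $z(y)=\EE(Z_{k+1,\ell+8}(y))$, so that $|z|\le22$. Given the particles, (\ref{U}) has mean
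$$
\frac1N\sum_i b^i\,\big[\varphi_{k+1}(\xi^i)+g\,z(\xi^i)\big].
$$
By Lemma~\ref{lem:norm}, the bias is at most $14g\,\sigma_{\ell+8}\le\sigma_\ell$, and the variance of this conditional mean is at most $23^2/(pN)\le23^2/B$. The conditional variance is that of a compound Poisson sum. It is at most
$$
\frac1{(Bg)^2}\sum_i\frac{Bg^2b^i}{N}\;22^2,
$$
whose expectation is at most $22^2/B$. Since $22^2+23^2\le B$, this proves (\ref{ind}).

The cost is at most $N+Ag^2\sum_{j\le\ell+8}T_{k+1,j}$. This is at most $T_{k,\ell}$, because
$$
\sum_{j=0}^{\ell+8}\frac{(j+9i)^i}{i!}\le\int_0^{\ell+9}\frac{(t+9i)^i}{i!}\,dt\le\frac{(\ell+9(i+1))^{i+1}}{(i+1)!}.
$$
The induction is complete.

Let $n'=\min(n,\lceil\log(2/\eps)/(1-g)\rceil)$. If $n'<n$, then $0\le v_{n'}-f_{n'}\le g\,w_{n'}$. By (\ref{H}), replacing the horizon $n$ by $n'$ then changes $u_0(x_0)$ by at most $g^{n'}\le\eps/2$. We run the scheme with horizon $n'$, and take the least $\ell$ with $2^\ell\ge8/\eps^2$. Let $\overline U$ be the average of $2^\ell$ copies of $U_{0,\ell}(x_0)$. By (\ref{ind}), its root mean square error for the shortened problem is at most $\sqrt2\,\sigma_\ell\le\eps/2$. Hence
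$$\widehat v=f_0(x_0)\vee\big[g\,w_0(x_0)\,\overline U\big]$$
satisfies (\ref{acc}). Its cost is at most $2^\ell N\,\Ea_{n'}(Ag^2(\ell+9n'))$. We conclude with $2^\ell\le16/\eps^2$, $N\le2B/p$ and $\ell+9n'\le CKL$.
\end{pf}

\noindent{\bf Remark:} The scheme has no hidden computational cost. Suppose that arithmetic operations, evaluations of $f_k,G_k,w_k$ and elementary random variables take unit time. Then the mean running time is at most a universal multiple of the mean number of draws.

\section{Optimality analysis}\label{sec:lower}

We first bound the information that can be extracted from a random tree with hidden types. We then realize this tree as an admissible model.

Fix an integer $J\ge1$. Put $t_j=2^{-j}$ for $1\le j\le J$, and $\eta=2^{-J-1}$. On the set $\{0,\pm t_1,\dots,\pm t_J\}$ define a probability $\nu$ and a function $\psi$ by
$$
\nu(0)=\frac12,\qquad\nu(\pm t_j)=\frac1{4J},\qquad
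\psi(\pm t_j)=\frac\eta{t_j},\qquad\psi(0)=-\frac1J\sum_{j=1}^J\frac\eta{t_j}.
$$
Then
\begin{equation}\label{psi}
|\psi|\le\frac12,\qquad\nu(\psi)=0,\qquad\sum_t\nu(t)\,\psi(t)\,t^+=\frac\eta4 .
\end{equation}

Consider a tree of height $h\ge1$ in which each internal node has countably many children. Internal nodes carry \emph{types} in $[-1/2,1/2]$, and leaves carry \emph{marks} in $\{-1,0,1\}$. Given that a node has type $t$, the subtrees of its children are independent. If the children are internal, their types have law $(1+t\psi)\nu$. If they are leaves, their marks equal $0$ with probability $1-p$ and $\pm1$ with probability $p(1\pm t/2)/2$. We write $\PP_t$ for the law of the tree when the root has type $t$.

An \emph{exploration} reads the marks of distinct leaves one after the other. It chooses the next leaf, and decides when to stop, from the marks already read and from independent randomness. It never sees a type. Its number of steps $\tau$ is assumed to be bounded, and all processes below are frozen after step $\tau$.

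At any stage of an exploration we attach a score $\theta_z\in[-1/2,1/2]$ to each node $z$. The score of a leaf is half its mark if it has been read, and $0$ otherwise. For an internal node we put
\begin{equation}\label{score}
\Lambda_z(t)=\prod_{i\text{ child of }z}(1+t\,\theta_i),\qquad
\theta_z=\frac{\nu(\psi\Lambda_z)}{\nu(\Lambda_z)} .
\end{equation}
Unexplored subtrees have score zero, so the products are finite.

The function $\Lambda_z(t)$ is the likelihood ratio, for type $t$ against type $0$, of the marks read below $z$. This is clear at height one. At greater heights it follows by induction, since a child $i$ contributes the factor
$$\frac{\nu((1+t\psi)\Lambda_i)}{\nu(\Lambda_i)}=1+t\,\theta_i .$$
The adaptive choice of the leaves does not alter these ratios, because it depends only on past marks and on independent randomness.

From now on $\Lambda$ and $\theta$ refer to the root, and $i$ runs over the children of the root. We put
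$$
S=\sum_i\theta_i,\qquad V=\sum_i\theta_i^2 .
$$
Under $\PP_0$, the score $\theta_i$ is the conditional expectation of $\psi(\text{type of }i)$ given the observations, or of half the mark of $i$ if $h=1$. So the $\theta_i$ are martingales started at zero. At each step at most one of them moves, and it moves by at most $1$. Hence $S$ is a martingale with $\EE_0(S^2)=\EE_0(V)$. Since $r-r^2\le\log(1+r)\le r$ for $|r|\le1/2$, we also have at every stage
\begin{equation}\label{expo}
e^{tS-t^2V}\le\Lambda(t)\le e^{tS}\qquad\text{for }|t|\le1/2 .
\end{equation}

The next lemma is the core of the argument. By (\ref{psi}), one more generation multiplies the squared effect of the root's type on the value by a factor of order $\eta^2$. The lemma says that it multiplies the available information by a factor of order $\eta^2/J$ at most.

\begin{lem}\label{lem:info}
At the end of any exploration of the tree of height $h$,
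$$
\EE_0(V)\le I_h\,\EE_0(\tau),\qquad\text{with}\quad I_h=\frac p4\Big(\frac{320\,\eta^2}{J}\Big)^{h-1}.
$$
Consequently, for $|t|\le1/2$, the relative entropy of the law of the observations under $\PP_0$ with respect to their law under $\PP_t$ is at most $t^2I_h\,\EE_0(\tau)$.
\end{lem}

\begin{pf}
The relative entropy is $-\EE_0(\log\Lambda(t))$. By (\ref{expo}) and $\EE_0(S)=0$, it is at most $t^2\EE_0(V)$. So it suffices to prove the first claim. For $h=1$ it is Wald's identity. Assume it for the height $h$.

\medskip\noindent\emph{Step 1: the score of the root.}
Consider an exploration of the tree of height $h$. Let $\overline\PP=\sum_t\nu(t)\PP_t$. On the observations, its density with respect to $\PP_0$ is $\nu(\Lambda)$. Put $\Lambda^j=(\Lambda(t_j)+\Lambda(-t_j))/2$. Since $\Lambda(0)=1$,
$$
\nu(\psi\Lambda)=\frac\eta{2J}\sum_j\frac{\Lambda^j-1}{t_j},\qquad
\nu(\Lambda)=\frac1{2J}\Big(J+\sum_j\Lambda^j\Big).
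$$
Therefore
\begin{equation}\label{W}
\overline\EE(\theta^2)=\frac{\eta^2}{2J}\,\EE_0(W),\qquad
W=\frac{\big(\sum_j(\Lambda^j-1)/t_j\big)^2}{J+\sum_j\Lambda^j}.
\end{equation}

\medskip\noindent\emph{Step 2: a bound on $\EE_0(W)$ that does not grow with $J$.}
Let $R$ be the maximum of $(S^2+V)^{1/2}$ over all stages of the exploration. Doob's inequality, applied to $S$ and to each $\theta_i$, gives
\begin{equation}\label{doob}
\EE_0(R^2)\le8\,\EE_0(V).
\end{equation}
If $t_jR\le1$, then (\ref{expo}) yields
$$
1-t_j^2V\le\Lambda^j\le\cosh(t_jS)\le1+t_j^2S^2,
$$
and so $|\Lambda^j-1|\le t_j^2R^2$. For the other indices we use $|\Lambda^j-1|\le1+\Lambda^j$. The two geometric sums $\sum_{t_jR\le1}t_jR^2$ and $\sum_{t_jR>1}1/t_j$ are each at most $2R$. Thus
$$
\Big|\sum_j\frac{\Lambda^j-1}{t_j}\Big|\le4R+\sum_{j:\,t_jR>1}\frac{\Lambda^j}{t_j}.
$$
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{W2}
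W\le32R^2+2\sum_jt_j^{-2}\,\Lambda^j\,1_{t_jR>1}.
\end{equation}

On the event $\{t_jR>1\}$, consider the first stage at which $(S^2+V)^{1/2}$ exceeds $1/t_j$. At that stage $|S|\le1/t_j+1$, so $\Lambda^j\le\cosh(3/2)<3$. As $\Lambda^j$ is a $\PP_0$-martingale, optional stopping gives
$$
\EE_0\big(\Lambda^j1_{t_jR>1}\big)\le3\,\PP_0(t_jR>1).
$$
Moreover $\sum_jt_j^{-2}1_{t_jR>1}\le4R^2/3$. By (\ref{W2}) and (\ref{doob}), it follows that
$$\EE_0(W)\le40\,\EE_0(R^2)\le320\,\EE_0(V).$$
We insert this in (\ref{W}) and use the induction hypothesis. Since $\nu(0)=1/2$, we have $\EE_0(\tau)\le2\,\overline\EE(\tau)$, and we obtain
\begin{equation}\label{one}
\overline\EE(\theta^2)\le\frac{160\,\eta^2}J\,I_h\,\EE_0(\tau)\le I_{h+1}\,\overline\EE(\tau).
\end{equation}

\medskip\noindent\emph{Step 3: summing over subtrees.}
Consider now an exploration of the tree of height $h+1$. Under $\PP_0$, the subtrees of the children of the root are independent with law $\overline\PP$. Fix a child $i$, and regard all the other subtrees as auxiliary randomness. The $\tau_i$ readings made below $i$ then form an exploration of a tree of height $h$. By (\ref{one}), $\EE_0(\theta_i^2)\le I_{h+1}\EE_0(\tau_i)$. Summing over $i$ completes the induction.
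\end{pf}

We now construct the models. Let $1\le h\le n$. The state spaces are $E_0=\{x_0\}$ and $E_k=[0,1)\cup\{\dagger\}$ for $k\ge1$. The state $\dagger$ is absorbing, and $f_k,G_k,w_k$ vanish there. It is omitted if $p=1$. At all other states we take $G_k=g$ and $w_k=p^{-k}$.

Let $D$ be a multiple of $4J$. For $1\le k<h$, cut $[0,1)$ into $D$ equal cells and assign types to the cells, in the exact proportions $\nu$. Let $\mathsf t_k(x)$ be the type of the cell containing $x$, and let $\mathsf t_0(x_0)=t\in[0,1/2]$. Let $\chi=-1$ on $[0,1/2)$ and $\chi=1$ on $[1/2,1)$. For $x\ne\dagger$ we set
$$M_{k+1}(x,dy)=(1-p)\,\delta_\dagger(dy)+p\,H_{k+1}(x,y)\,dy,$$
where
$$
H_{k+1}(x,y)=\begin{cases}1+\mathsf t_k(x)\,\psi(\mathsf t_{k+1}(y))&\text{if }k+1<h,\\
1+\mathsf t_k(x)\,\chi(y)/2&\text{if }k+1=h,\\ 1&\text{if }k+1>h.\end{cases}
$$
These are probability densities with values in $[3/4,5/4]$, and (\ref{H}) holds with equality.

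It remains to choose the payoffs. We take $f_h=w_h1_{[1/2,1)}$, and $f_k=0$ for $k=0$ and for $k>h$. Away from $\dagger$, we then have $u_{h-1}=1/2+\mathsf t_{h-1}/4$. Suppose that $u_k=\alpha_k+\beta_k\mathsf t_k$ for some $1\le k<h$, with constants $\alpha_k$ and $\beta_k>0$. Then $\alpha_k\in[0,1]$, since it is the value of $u_k$ on the cells of type $0$. We choose $f_k=g\,\alpha_kw_k$, so that $a_k=\beta_k\mathsf t_k$. By (\ref{rec}) and (\ref{psi}), $u_{k-1}=\alpha_{k-1}+\beta_{k-1}\mathsf t_{k-1}$, with
$$
\alpha_{k-1}=g\Big(\alpha_k+\beta_k\sum_s\nu(s)\,s^+\Big),\qquad\beta_{k-1}=\frac{g\eta}4\,\beta_k .
$$
The resulting model is admissible, and
\begin{equation}\label{value}
v_0(x_0)=g\,(\alpha_0+\beta_0t),\qquad\beta_0=\frac14\Big(\frac{g\eta}4\Big)^{h-1}.
\end{equation}
The functions $f_k,G_k,w_k$, which the algorithm knows, do not depend on $t$, on $D$ or on the assignment of types.

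We are ready to prove the second half of (\ref{main}).

\begin{thm}\label{thm:lower}
For all $n\ge1$, $g,p\in(0,1]$ and $0<\eps\le1/64$,
$$
\Na(n,g,p,\eps)\ge\frac{c}{p\,\eps^2}\;\Ea_n\big(c\,g^2L\big).
$$
The bound holds even if the algorithm is only required to work on the models constructed above.
\end{thm}

\begin{pf}
Consider an algorithm that satisfies (\ref{acc}) on these models with at most $\overline N$ draws in expectation. Fix $h$ and $J$ such that
\begin{equation}\label{small}
t_*:=8\eps/\beta_0\le1/2 .
\end{equation}
By (\ref{value}), the values for $t=0$ and $t=t_*$ differ by $8\eps g$. Interrupt the algorithm if it asks for more than $N_0=\lfloor16\overline N\rfloor$ draws. Otherwise, select the one of these two values that is nearer to $\widehat v$. By the inequalities of Markov and Chebyshev, this identifies $t\in\{0,t_*\}$ with error probability at most $1/8$, for every $D$ and every assignment of types. The same is therefore true when the assignments are uniformly random, independently for each time.

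\medskip\noindent\emph{Reduction to an exploration.}
Call a cell \emph{used} once one of its points has been submitted or returned. At most $2N_0$ cells are ever used. The likelihood of the past draws involves only the types of used cells. Given the past and these types, the remaining types are thus uniformly shuffled, and each has a law within $O(JN_0/D)$ of $\nu$ in total variation. A draw falls in a used cell with probability $O(N_0/D)$. Outside an event of probability $O(JN_0^2/D)$, we can therefore couple the run with one that obeys the following two rules.
\begin{itemize}
\item A point of $[0,1)$ returned at a time $k<h$ is uniform and is treated as a new node. Its type is independent of its position and has law $(1+s\psi)\nu$, where $s$ is the type of the submitted state.
\item An unused cell submitted by the algorithm receives an independent type of law $\nu$.
\end{itemize}
An exploration of the tree of height $h$ can carry out this second run without knowing $t$. It identifies $x_0$ with the root, and each point returned before time $h$ with a new child of the submitted node. It answers a draw from a node at time $h-1$ by reading a new leaf below that node. It returns $\dagger$ for the mark $0$, and a uniform point of $\{\chi=\pm1\}$ for the marks $\pm1$. Everything else has a law that does not involve $t$, and is generated from auxiliary randomness. This covers positions, deaths before time $h$, draws after time $h$, and the cells of the second rule together with their descendants. At most $N_0$ leaves are read.

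For large $D$, this exploration identifies $t$ with error probability at most $1/7$ under both $\PP_0$ and $\PP_{t_*}$. The two laws of its observations are then at total variation distance at least $5/7$. By Pinsker's inequality their relative entropy is at least $50/49>1$. Lemma~\ref{lem:info} gives $1\le16\,t_*^2I_h\overline N$. By (\ref{value}) and (\ref{small}), this reads
\begin{equation}\label{gain}
\overline N\ge\frac{\beta_0^2}{2^{10}\,\eps^2I_h}=\frac1{2^{12}\,p\,\eps^2}\Big(\frac{g^2J}{5120}\Big)^{h-1}.
\end{equation}

\medskip\noindent\emph{Choice of the parameters.}
With $k=h-1$, condition (\ref{small}) is
\begin{equation}\label{room}
k\,\big(J+3+\log_2(1/g)\big)\le\log_2(1/\eps)-6 .
\end{equation}
It holds for $k=0$, so $2^{12}p\,\eps^2\overline N\ge1$. Put $\lambda=g^2L/40960$. We claim that
\begin{equation}\label{each}
2^{12}\,p\,\eps^2\,\overline N\ge(\lambda/k)^k\qquad\text{for }1\le k<n .
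\end{equation}
For $k>\lambda$ this follows from the case $k=0$. For $k\le\lambda$, take $J=\lceil L/(8k)\rceil$. Since $L/k\ge40960/g^2$, both $J$ and $3+\log_2(1/g)$ are at most $L/(4k)$. The right side of (\ref{room}) is at least $L/2$. So (\ref{room}) holds, and (\ref{gain}) gives (\ref{each}). Finally $k!\ge(k/e)^k$, so that
$$
\Ea_n\Big(\frac\lambda{2e}\Big)\le1+\sum_{1\le k<n}2^{-k}\Big(\frac\lambda k\Big)^k\le2^{13}\,p\,\eps^2\,\overline N .
$$
This proves the theorem.
\end{pf}

\noindent{\bf Remarks:} For $g=p=1$, the models above satisfy the hypothesis of \cite{DHO} with density ratios at most $5/3$. Theorem~4.2 of that paper then gives the accuracy $\eps$ with $O(n^3\eps^{-2})$ draws, in addition to evaluations of the densities. Theorem~\ref{thm:lower} shows that, for $n\ge2$, no method reaches this order without such additional information. It also shows that the margin conditions of \cite{GG,MUSE} cannot be dropped from their $O(\eps^{-2})$ bounds.

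The lower bound is a worst case statement. It uses kernels with no smoothness in the state, and it does not prevent better rates on smaller classes of models.

\medskip
The following proposition spells out (\ref{main}) in the three regimes announced in the introduction.

\begin{prop}\label{prop:regimes}
Let $g,p\in(0,1]$ and $0<\eps\le1/64$.
\begin{itemize}
\item[(a)] Up to factors depending only on $n$ and $g$,
$$\Na(n,g,p,\eps)\asymp p^{-1}\eps^{-2}\log^{n-1}(1/\eps).$$
\item[(b)] If $n\ge\log(1/\eps)$, then $\Na(n,g,p,\eps)\ge c\,p^{-1}\eps^{-2-cg^2}$. In particular, for fixed $g$ and $p$, there is no $r$ such that $\Na=O(n^r\eps^{-2}\log^r(1/\eps))$ uniformly in $n$ and $\eps$.
\item[(c)] If $g<1$, then
$$c\,p^{-1}\eps^{-2-cg^2}\le\sup_{n\ge1}\Na(n,g,p,\eps)\le C\,p^{-1}\eps^{-2-Cg^2/(1-g)} .$$
\end{itemize}
For $p=1$, all three statements remain true on the smaller class of models with $w_k=1$, that is, with $f_k\le1$ and $G_k\le g$.
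\end{prop}

\begin{pf}
Part (a) holds because $\Ea_n$ is a polynomial of degree $n-1$ with positive coefficients, $L\ge1$ and $K\le1+n$. Markov's inequality for a Poisson variable gives $\Ea_n(t)\ge e^t/2$ when $n\ge2t$. We may assume $c\le1/2$ in Theorem~\ref{thm:lower}, and the first claim of (b) follows. The second follows by taking $n=\lceil L\rceil$ and letting $\eps\to0$. The lower bound in (c) comes from (b). The upper bound comes from Theorem~\ref{thm:upper}, with $\Ea_n(t)\le e^t$ and $K\le2/(1-g)$. Finally, for $p=1$ the models of Theorem~\ref{thm:lower} have $w_k=1$.
\end{pf}

We have not optimized the constants, and those given by the proofs are far apart. The exact exponent in (c) is therefore not determined. Nor do we claim that Theorem~\ref{thm:upper} is sharp when $K$ is large, that is, when $g$ is close to $1$ and $n$ is much larger than $\log(1/\eps)$.

\end{document}
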